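# A Short Proof and a Correction of the Exactness Theorem for Semidefinite Relaxation in Multiphase Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhou, Chen and Low that the semidefinite relaxation of optimal power flow on a multiphase tree is exact when no two critical buses are adjacent. The statement needs a correction. The original proof obtains Lagrange multipliers from Slater's condition, which fails whenever there is more than one phase, and we show that the theorem as printed is false for every number of phases $m\ge2$. We prove it with the existence of those same multipliers made explicit and no other change. Under the printed hypotheses alone, our argument shows that the optimal matrix has rank at most $m$.

## I. Introduction

Optimal power flow (OPF) chooses the voltages in a power network so as to minimize a cost under operating limits. The problem is non-convex, and a standard approach is to relax it to a semidefinite program (SDP). For single-phase trees, several conditions are known to make this relaxation exact; see [2] and the survey [3]. For unbalanced multiphase trees, exactness was observed numerically in [4], [5]. Zhou, Chen and Low [1] then gave a sufficient condition. Its main requirement is that no line joins two critical buses, meaning buses that appear in the cost or have a tight injection bound. We know of no other proof of their theorem and of no earlier correction to it.

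The argument in [1] begins by asserting that a perturbed SDP has Karush–Kuhn–Tucker (KKT) multipliers. This does not follow from the stated hypotheses, and without it the conclusion already fails on one three-phase line. The printed statement therefore cannot be proved. What the argument of [1] establishes is exactness when those multipliers exist.

In this paper we prove that theorem in full, for any number of phases and the same costs and constraints. The proof rests on one identity: at a KKT point, the whole matrix has the same rank as its block at the slack bus. The identity follows by cutting one edge of the tree, and it replaces the minimal-support theorem and the eigenvector analysis of [1]. It also gives a rank bound that needs no assumption on multipliers. The proof of exactness consists of Lemmas 1–3 and Section V-D. The counterexamples in Section VI are independent of it.

## II. System Model

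### A. Network Structure

The model is that of [1]. The network is a graph $\mathcal G$ on buses $0,\dots,n-1$, each with $m$ phases, and bus $0$ is the slack bus. Each line $j\sim k$ has an invertible admittance $y_{jk}\in\mathbb C^{m\times m}$. Subscripts on vectors and matrices select the blocks belonging to buses. The admittance matrix $Y$ has $Y_{jj}=\sum_{k\sim j}y_{jk}$, has $Y_{jk}=-y_{jk}$ for $j\sim k$, and is zero elsewhere.

Let $E_j^\phi$ be the coordinate projection onto phase $\phi$ of bus $j$, and put
$$
\Phi_j^\phi=\tfrac12\big(Y^{\mathsf H}E_j^\phi+E_j^\phi Y\big),\qquad
\Psi_j^\phi=\tfrac1{2\mathrm i}\big(Y^{\mathsf H}E_j^\phi-E_j^\phi Y\big).
$$
A voltage vector $V\in\mathbb C^{mn}$ produces the real injections $V^{\mathsf H}\Phi_j^\phi V$ and the reactive injections $V^{\mathsf H}\Psi_j^\phi V$. For any $d\in\mathbb C^{mn}$, with $D=\operatorname{diag}(d)$, the definitions give
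$$
\sum_{j,\phi}\big(\operatorname{Re}(d_j^\phi)\,\Phi_j^\phi+\operatorname{Im}(d_j^\phi)\,\Psi_j^\phi\big)=\tfrac12\big(DY+Y^{\mathsf H}D^{\mathsf H}\big).\tag{1}
$$

### B. Optimal Power Flow

The cost is linear in the injections. We collect its real coefficients as $c_j^\phi=c_{j,\rm re}^\phi+\mathrm i\,c_{j,\rm im}^\phi$ and let $C_0$ be the matrix (1) with $d=c$. The SDP relaxation is
$$
\begin{aligned}
\underset{W\succeq0}{\text{minimize}}\quad&\operatorname{tr}(C_0W)\\
\text{subject to}\quad&\underline v_j^\phi\le\operatorname{tr}(E_j^\phi W)\le\overline v_j^\phi&&\forall j,\phi,\\
&\underline p_j^\phi\le\operatorname{tr}(\Phi_j^\phi W)\le\overline p_j^\phi&&\forall j,\phi,\\
&\underline q_j^\phi\le\operatorname{tr}(\Psi_j^\phi W)\le\overline q_j^\phi&&\forall j,\phi,\\
&W_{00}=V_{\rm ref}V_{\rm ref}^{\mathsf H}.
\end{aligned}\tag{2}
$$
Injection bounds may be infinite. Voltage bounds are positive and finite, so the feasible set is compact and every feasible $W$ has $\operatorname{rank}W_{00}=1$. OPF itself is (2) restricted to matrices $W=VV^{\mathsf H}$.

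**Definition 1.** Problem (2) is *exact* if it has an optimal solution of rank one.

As in the theorems of [1], we assume throughout that (2) has a unique optimal solution, denoted $W^*$.

## III. Perturbation Analysis

### A. Perturbed Problem

For a Hermitian matrix $C_1$ and $\varepsilon\ge0$, consider
$$
\text{minimize }\operatorname{tr}\big((C_0+\varepsilon C_1)W\big)\text{ over the feasible set of (2).}\tag{3}
$$

**Lemma 1.** If $\varepsilon_l\to0$ and $W_l$ is optimal for (3) at $\varepsilon_l$, then $W_l\to W^*$.

*Proof.* We have $\operatorname{tr}((C_0+\varepsilon_lC_1)(W_l-W^*))\le0$. Hence every limit point of the bounded sequence $W_l$ is optimal for (2), and so equals $W^*$. ∎

### B. Duality

A feasible $W$ is a *KKT point* of (3) if there are real numbers $\lambda_j^\phi,\mu_j^\phi,\eta_j^\phi$ and a Hermitian matrix $K$, zero outside its $(0,0)$ block, with two properties.

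- **K1.** Each of $\lambda_j^\phi,\mu_j^\phi,\eta_j^\phi$ is positive only if the corresponding upper bound $\overline v_j^\phi,\overline p_j^\phi,\overline q_j^\phi$ is tight at $W$, and negative only if the corresponding lower bound is tight.
- **K2.** We have $A\succeq0$ and $AW=0$, where
$$
A=C_0+\varepsilon C_1+\sum_{j,\phi}\big(\lambda_j^\phi E_j^\phi+\mu_j^\phi\Phi_j^\phi+\eta_j^\phi\Psi_j^\phi\big)+K.\tag{4}
$$

These are the usual conditions, with the two multipliers of each pair of bounds replaced by their difference. A KKT point is optimal, because every feasible $W'$ satisfies
$$
\operatorname{tr}\big((C_0+\varepsilon C_1)(W'-W)\big)\ge\operatorname{tr}\big(A(W'-W)\big)=\operatorname{tr}(AW')\ge0.
$$

Slater's theorem gives a converse [8, §5.9]: if an SDP has a *positive definite* feasible point that satisfies its scalar inequalities strictly, then every optimal solution is a KKT point. For $m\ge2$ this does not apply to (3), since $W_{00}$ is singular at every feasible point. This is the gap at the start of Section IV of [1].

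## IV. Sufficient Conditions

We keep the labels A1–A5 of [1]. The first condition is:

- **A1.** Some feasible point of (2) satisfies all voltage and injection bounds strictly.

### A. Notations

Set $f_p(j,\phi)=1$ if $\overline p_j^\phi$ is tight at $W^*$, set it to $-1$ if $\underline p_j^\phi$ is tight, and set it to $0$ otherwise. By A1 the two bounds cannot both be tight. Define $f_q(j,\phi)$ in the same way from the reactive bounds, and write $f_j^\phi=f_p(j,\phi)+\mathrm i f_q(j,\phi)$.

Let $\mathcal S_{\rm o}=\{j:c_j\ne0\}$ and $\mathcal S_{\rm c}=\{j:f_j\neq0\}$. A bus is *critical* if it lies in $\mathcal S_{\rm o}\cup\mathcal S_{\rm c}$.

### B. Main Results

The remaining conditions of [1] are as follows.

- **A2.** $\mathcal G$ is a tree.
- **A3.** No two critical buses are adjacent.
- **A4.** $\mathcal S_{\rm o}\cap\mathcal S_{\rm c}=\emptyset$.
- **A5.** $c_{j,\rm re}^\phi f_p(j,\phi)\ge0$ and $c_{j,\rm im}^\phi f_q(j,\phi)\ge0$ for all $j,\phi$.

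The inequalities in A5 are automatic outside $\mathcal S_{\rm o}\cap\mathcal S_{\rm c}$, so A4 implies A5.

From now on $C_1$ is the perturbation chosen in [1, Section V-C], which can be written as follows. Let $\sigma_j^\phi=1$ if $c_j^\phi=f_j^\phi=0$, and $\sigma_j^\phi=f_j^\phi$ otherwise. Using A3, orient each line as $j\to k$ with $k$ non-critical, taking $j<k$ if both ends are non-critical. Set
$$
(C_1)_{jk}=\operatorname{diag}(\sigma_j)Y_{jk},\qquad (C_1)_{kj}=\big((C_1)_{jk}\big)^{\mathsf H}\qquad(j\to k),
$$
and let all other blocks be zero. The fact that [1] draws from Slater's theorem, and uses in its Lemma 2 and Theorem 3, is:

- **A6.** Problem (3) has a KKT point for each $\varepsilon$ in some positive sequence tending to $0$.

**Theorem 1.** Under A1, A2, A3, A5 and A6, problem (2) is exact.

This is the main result of [1], its Theorem 2, with A6 stated. Theorem 1 and Corollary 1 of [1] concern special cases in which A4 holds, so they follow with the same correction. The next two results describe what happens without A6.

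**Theorem 2.** Under A1, A2, A3 and A5, we have $\operatorname{rank}W^*\le m$.

**Theorem 3.** For every $m\ge2$ there is an instance of (2) that satisfies A1–A5 and whose unique optimal solution has rank two.

Thus the statement printed in [1] holds precisely when $m=1$.

## V. Proof of Sufficient Conditions

### A. Review

Perturbing the cost so that the dual matrix is nonzero on every edge is the single-phase method of Bose, Gayme, Chandy and Low [2]. The choice of $C_1$, the invertibility of the resulting edge blocks, and the use of the rank-one slack block are due to [1].

To finish, [1] combines eigenvectors of a hypothetical higher-rank solution into a null vector of $A$. It then passes to a null vector of smallest support, proves that this support is connected by extending a theorem of van der Holst [7], and finds a contradiction at its boundary.

We instead show directly that a zero block of a null vector spreads across every edge. For scalar entries this is the positive semidefinite zero forcing argument of Barioli et al. [6, Example 3.2 and Theorem 3.5]. The device of truncating a null vector also appears in [1, Theorem 4].

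In addition, Lemma 1 does the work of both limit arguments in [1], and the single formula (5) below covers its three cases for an edge. Throughout this section A1, A2, A3 and A5 are in force.

### B. Preliminaries

**Lemma 2.** Let $A\succeq0$ have $A_{jk}$ invertible for $j\sim k$, and $A_{jk}=0$ for distinct non-adjacent $j,k$. If $W\succeq0$ and $AW=0$, then
$$
\operatorname{rank}W=\operatorname{rank}W_{00}.
$$

*Proof.* Suppose $Ax=0$, $x_j=0$ and $k\sim j$. Cut the edge $(j,k)$ and let $T$ be the side containing $k$. Let $x'$ agree with $x$ on $T$ and vanish elsewhere. The only bus outside $T$ adjacent to $T$ is $j$, and $x_j=0$, so $Ax'$ agrees with $Ax=0$ on $T$. Hence $x'^{\mathsf H}Ax'=0$, and $A\succeq0$ gives $Ax'=0$. Block $j$ of this equation reads $A_{jk}x_k=0$, so $x_k=0$. Since $\mathcal G$ is connected, a null vector of $A$ that vanishes at bus $0$ is zero.

Write $W=UU^{\mathsf H}$, so that $AU=0$, and let $U_0$ be the first $m$ rows of $U$. We have just shown that $U_0z=0$ implies $Uz=0$. So $U$ and $U_0$ have the same rank, and therefore so do $W$ and $W_{00}=U_0U_0^{\mathsf H}$. ∎

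### C. Properties of the Dual Matrix

**Lemma 3.** There is a neighborhood $\mathcal N$ of $W^*$ with the following property. If $W\in\mathcal N$ is positive semidefinite and admits multipliers satisfying K1 and K2 for some $\varepsilon>0$, then $\operatorname{rank}W=\operatorname{rank}W_{00}$.

*Proof.* Choose $\mathcal N$ so that every injection bound that is strict at $W^*$ is strict on $\mathcal N$. By K1, $\mu_j^\phi$ is then a nonnegative multiple of $f_p(j,\phi)$, and $\eta_j^\phi$ is a nonnegative multiple of $f_q(j,\phi)$. Put $d=c+\mu+\mathrm i\eta$. Then $d_j^\phi=c_j^\phi$ whenever $f_j^\phi=0$, and A5 gives $\operatorname{Re}\big(\overline{f_j^\phi}\,d_j^\phi\big)\ge0$.

By (1) and (4), $A_{jk}=0$ for distinct non-adjacent buses. On a line $j\to k$ we have $d_k=0$, because $k$ is not critical. Hence
$$
A_{jk}=\tfrac12\operatorname{diag}(d_j+2\varepsilon\sigma_j)\,Y_{jk}.\tag{5}
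$$
If $f_j^\phi=0$, the entry $d_j^\phi+2\varepsilon\sigma_j^\phi$ is either $c_j^\phi\ne0$ or $2\varepsilon$. If $f_j^\phi\neq0$, its product with $\overline{f_j^\phi}$ has real part at least $2\varepsilon|f_j^\phi|^2>0$. So $A_{jk}$ is invertible, as is $A_{kj}=A_{jk}^{\mathsf H}$, and Lemma 2 applies. ∎

### D. Proof of Theorem 1

Let $W_l$ be the KKT points given by A6. They are optimal, so $W_l\to W^*$ by Lemma 1. For large $l$, Lemma 3 gives $\operatorname{rank}W_l=\operatorname{rank}(W_l)_{00}=1$. Rank cannot increase in a limit and $W^*\ne0$, so $\operatorname{rank}W^*=1$. ∎

### E. Proof of Theorem 2

We restore Slater's condition by moving the equality constraint, a standard remedy (see [9]). Let $W^\circ$ be the point in A1, and fix $\delta>0$ so small that $W^\circ+\delta I$ still satisfies all the bounds strictly. For $0<\varepsilon<1$, replace the equality constraint in (3) by
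$$
W_{00}=V_{\rm ref}V_{\rm ref}^{\mathsf H}+\varepsilon\delta I.
$$
The matrix $X_\varepsilon=(1-\varepsilon)W^*+\varepsilon(W^\circ+\delta I)$ is positive definite, satisfies this equation, and satisfies all the bounds strictly. By compactness the modified problem has an optimal solution $W_\varepsilon$. By Slater's theorem, $W_\varepsilon$ has multipliers satisfying K1 and K2.

The voltage bounds keep $W_\varepsilon$ bounded as $\varepsilon\to0$, and its limit points are feasible for (2). They are also optimal, since $\operatorname{tr}((C_0+\varepsilon C_1)(W_\varepsilon-X_\varepsilon))\le0$ and $X_\varepsilon\to W^*$. Thus $W_\varepsilon\to W^*$. Lemma 3 does not involve the value of $W_{00}$, so $\operatorname{rank}W_\varepsilon=m$ for small $\varepsilon$. Hence $\operatorname{rank}W^*\le m$. ∎

## VI. Discussion and Examples

### A. Discussion

Condition A6 is a regularity assumption on the dual of (3), and we do not claim that it can be read off from the network data. In particular, the a priori test in Corollary 1 of [1] is not sufficient on its own: both examples below pass it.

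Three simpler repairs do not work. Reading A1 as also requiring $W\succ0$ leaves only the case $m=1$. Counting the slack bus as critical does not help, and neither does assuming multipliers only at $\varepsilon=0$; Example 2 rules out both. That example also shows that Theorem 2 is sharp for $m=2$.

### B. Illustrative Examples

The following two examples prove Theorem 3. Neither has finite injection bounds, so $\mathcal S_{\rm c}=\emptyset$ and A4 and A5 hold.

In both we factor a feasible matrix as $W=UU^{\mathsf H}$, with row blocks $U_j$. The cost is the sum of $V^{\mathsf H}C_0V$ over the columns $V$ of $U$, and the voltage bounds constrain the squared norms of the rows. The equality constraint says that $U_0=V_{\rm ref}\,e$ for a unit row vector $e$. Matrix norms are Frobenius norms.

**Example 1 ($m\ge3$).** Take two buses. Let $\omega=\exp(2\pi\mathrm i/m)$, let $\mathbf 1$ be the all-ones vector, and put
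$$
V_{\rm ref}=r=(1,\omega,\dots,\omega^{m-1})^{\mathsf T},\qquad P=I-\tfrac1m\mathbf 1\mathbf 1^{\mathsf T},\qquad y_{01}=y=I+3P.
$$
For $m=3$ this is a balanced source feeding a resistive line whose admittance has diagonal entries $3$ and off-diagonal entries $-1$. All voltage magnitudes are restricted to $[0.9,1.1]$. The cost is the total real injection at bus $1$, so $c_0=0$ and $c_1=\mathbf 1$. Only bus $1$ is critical, and $V_0=V_1=r$ verifies A1. Thus A1–A5 hold.

Since $PU_0=U_0$, the cost is
$$
\operatorname{Re}\operatorname{tr}\big(U_1^{\mathsf H}y(U_1-U_0)\big)
=\|U_1\|^2+3\big\|PU_1-\tfrac23U_0\big\|^2-\tfrac43m
\ \ge\ 0.81\,m-\tfrac43m.
$$
Equality holds exactly when $PU_1=\frac23U_0$ and every row of $U_1$ has squared norm $0.81$.

Multiplying $U$ on the right by a unitary matrix, we may assume $U_0=[\,r\ \ 0\,]$. The equality conditions then say that $U_1=[\,\frac23r+\alpha\mathbf 1\ \ \ \mathbf 1w\,]$ for a scalar $\alpha$ and a row vector $w$, with
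$$
\big|\tfrac23\omega^t+\alpha\big|^2+\|w\|^2=0.81\qquad(t=0,\dots,m-1).
$$
A point equidistant from three distinct points of a circle is its center. So these equations hold exactly when $\alpha=0$ and $\|w\|^2=0.81-\frac49=\frac{329}{900}$. The lower bound is therefore attained at exactly one feasible matrix,
$$
W^*=\begin{bmatrix}r\\ \frac23r\end{bmatrix}\begin{bmatrix}r\\ \frac23r\end{bmatrix}^{\mathsf H}
+\frac{329}{900}\begin{bmatrix}0\\ \mathbf 1\end{bmatrix}\begin{bmatrix}0\\ \mathbf 1\end{bmatrix}^{\mathsf H},
$$
and this matrix has rank two.

The same network shows that A6 can hold with several phases. Lower the minimum voltage magnitude to $0.4$. The cost equals $\|y^{1/2}(U_1-\frac12U_0)\|^2$ minus a constant, so the unique optimum now has $U_1=\frac12U_0$. Here $C_1=0$, and K1 and K2 hold with $\lambda=\mu=\eta=0$ and $K_{00}=y/4$.

**Example 2 ($m=2$).** Take the path $0\sim1\sim2$ with
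$$
V_{\rm ref}=\begin{bmatrix}1\\1\end{bmatrix},\quad y_{01}=I,\quad
y_{12}=y_{21}=\begin{bmatrix}2-2\mathrm i&1\\1&1-\mathrm i\end{bmatrix},\quad
c_0=\begin{bmatrix}0\\4\end{bmatrix},\quad c_1=0,\quad c_2=\begin{bmatrix}4\\4\end{bmatrix}.
$$
All lower bounds $\underline v_j^\phi$ equal $\frac12$. The upper bounds are $\overline v_0=(2,2)$, $\overline v_1=(\frac{25}4,1)$ and $\overline v_2=(3,1)$. The critical buses are $0$ and $2$, and setting every non-slack voltage to $0.9$ verifies A1. Thus A1–A5 hold.

Both rows of $U_0$ equal $e$. Let $a,b$ be the rows of $U_1$ and let $g,h$ be the rows of $U_2$. The rows of $y_{12}^{\mathsf H}U_2$ are $z_1=(2+2\mathrm i)g+h$ and $z_2=g+(1+\mathrm i)h$. The cost is
$$
4-4\operatorname{Re}(be^{\mathsf H})+8\|g\|^2+4\|h\|^2+8\operatorname{Re}(hg^{\mathsf H})-4\operatorname{Re}(az_1^{\mathsf H}+bz_2^{\mathsf H}).
$$
Since $\|z_1\|^2+2\|z_2\|^2=10\|g\|^2+5\|h\|^2+8\operatorname{Re}(hg^{\mathsf H})$, this equals
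$$
\|2a-z_1\|^2+\|2b-z_2-e\|^2+\|z_2-e\|^2+2-4\|a\|^2-4\|b\|^2-2\|g\|^2-\|h\|^2.\tag{6}
$$
So the cost is at least $-34$. Equality holds exactly when the first three terms vanish and the four upper bounds at buses $1$ and $2$ are tight.

The first three terms vanish exactly when
$$
b=e,\qquad g=e-(1+\mathrm i)h,\qquad 2a=(2+2\mathrm i)e+(1-4\mathrm i)h.
$$
With $\|h\|=1$ and $\gamma=he^{\mathsf H}$, these give
$$
\|g\|^2=3-2\operatorname{Re}\big((1+\mathrm i)\gamma\big),\qquad
\|a\|^2=\tfrac{25}4-\operatorname{Re}\big((3+5\mathrm i)\gamma\big).
$$
Both bounds are tight if and only if $\gamma=0$. Thus the value $-34$ is attained, and at any optimum all rows of $U$ are prescribed combinations of an orthonormal pair $e,h$. Hence $W^*$ is unique and has rank two.

Finally, the first three terms of (6) define a matrix $A\succeq0$ with $AW^*=0$. It has the form (4) with $\varepsilon=0$, $\lambda_0=0$, $\lambda_1=(4,4)$, $\lambda_2=(2,1)$, $\mu=\eta=0$ and $K_{00}=\operatorname{diag}(0,-2)$. So the unperturbed problem has multipliers and is still not exact.

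## VII. Conclusion

The exactness theorem of Zhou, Chen and Low follows from the identity $\operatorname{rank}W=\operatorname{rank}W_{00}$, once the multipliers used in its original proof are assumed to exist. With two or more phases that assumption cannot be dropped. The remaining hypotheses still bound the rank of the optimal solution by the number of phases.
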